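\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref,booktabs,microtype}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Newt}{\mathrm{Newt}}

\title{Counterfactual Learning under Deterministic Logging:\\ Normalization Replaces Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that always shows its best output receives no feedback on the alternatives. We prove that this feedback is not needed when users judge outputs against a hidden reference drawn from a generic Gibbs model. Through the partition function, feedback on one output determines the probabilities of all outputs, up to the symmetries of the feedback. This holds for every network built from arithmetic, square roots, exponentials and maxima, including transformers, and can fail with one logarithm. We characterize the kinds of feedback that exclude degenerate solutions. For these, refitting and greedy decoding reach the optimal reward for any number of outputs and any input density, with regret $O(\sqrt T\log T)$ for smooth networks. If the feedback has no symmetries, one deterministic log suffices, even from a system that always shows the same output.
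\end{abstract}

\section{Introduction}

Providers of machine translation collect ratings and clicks at almost no cost, but they are unwilling to show a translation that they believe to be inferior. Their logs are therefore deterministic, and without further assumptions such logs say nothing about other policies \citep{Langford08,Sachdeva20}. \citet{LSR17} nevertheless improved translation systems from deterministic logs, with feedback simulated against hidden references. \citet{LGR17} proved that propensity scoring and its reweighted variant have degenerate maximizers. They also noted that these objectives have no control over the probability mass that is taken from a logged output. They left two matters open: a formal analysis of the exploration caused by random inputs, and the transfer to neural networks.

Known guarantees for exploration-free learning rest on making the displayed outputs diverse enough. \citet{Bastani21} treat two actions with (generalized) linear rewards under a diversity condition on the inputs. With more actions, or without that condition, they obtain success only with some probability. \citet{Kannan18} perturb the inputs of a linear model, and prove that a warm start is necessary if each action has its own parameters. \citet{KimOh24} allow more input distributions for a shared linear parameter, and \citet{AryaOng26} treat single-index rewards after a randomized first phase. For finite reward classes, \citet{Slivkins25} show that greedy learning fails exactly if there is a \emph{decoy}, a wrong model that is confirmed by its own actions. For a single distribution of hidden outcomes, \citet{MinInfo26} asks what additional observations make greedy likelihood maximization succeed.

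The purpose of this paper is to establish a different source of implicit exploration, which gives information on outputs that have their own parameters and are \emph{never shown}. The feedback on a displayed output depends on all other outputs through the partition function. We prove that the variation of this function with the input reveals each of its terms (Theorem~\ref{thm:ident}). Hence a model that fits the log cannot distribute the remaining mass freely. It can only relabel it. We determine exactly when such relabelings are harmless (Theorem~\ref{thm:stable}), and derive guarantees for one log and for repeated deployment (Theorems~\ref{thm:one} and~\ref{thm:many}). They hold for networks of any depth and need no warm start, no propensities and no diversity condition. Further results cover autoregressive models, finite input sets, and polynomial sample complexity for log-linear models (Theorems~\ref{thm:auto}--\ref{thm:poly}). The main tool is the theorem of \citet{Ax71}. The closest use of it that we know is by \citet{Konda26}, who uses independence of exponentials and factorization of Laurent polynomials to study the identifiability of transformer decoders.

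\section{Counterfactual Learning with Hidden References}\label{sec:setup}

Inputs are drawn independently from a distribution $P$ on $\X=[0,1]^d$. Unless stated otherwise, we assume only that $P$ has a density. The set of outputs is $\Y=\{1,\dots,K\}$ with $K\ge3$. For input $x$, the user has in mind a reference $k\sim\pi_*(\cdot|x)$, which is never logged. On seeing output $y$, the user returns a signal $o$ from a finite set, with known probability $Q(o|y,k)$. The signal carries a known reward $\delta(o)\in[0,1]$, with mean $\Delta(y,k)=\sum_o\delta(o)Q(o|y,k)$. We assume that the reference is the best output, $\Delta(k,k)>\Delta(y,k)$ for $y\ne k$, and that for each $y$ the distribution $Q(\cdot|y,k)$ is not the same for all $k$. We speak of \emph{exact-match reward} if $\Delta(y,k)=\mathbf 1[y=k]$. This includes multiclass classification with right/wrong feedback.

The learner uses a Gibbs model with parameters in a compact set $W\subset\R^D$. The model predicts the signal and the reward of each output:
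\begin{align*}
\pi_w(k|x)&=\frac{e^{f_w(x,k)}}{\sum_{j}e^{f_w(x,j)}},&
q_w(o|x,y)&=\sum_k\pi_w(k|x)Q(o|y,k),&
r_w(x,y)&=\sum_k\pi_w(k|x)\Delta(y,k).
\end{align*}

\begin{definition}
The network $f$ is \emph{log-free} if the scores $f_w(x,k)$ are computed from $w$, $x$ and real constants by a fixed finite sequence of the operations $+$, $\times$, $\div$, $\sqrt{\ }$, $\exp$ and $\max$, with nonzero denominators and positive radicands on $W\times\X$. It is \emph{smooth} if, in addition, $\max$ is not used.
\end{definition}

Smooth networks include sigmoid, tanh and SiLU units, the tanh form of GELU, softmax attention and layer normalization, and hence LSTMs and transformers. The operation $\max$ adds ReLU and max pooling. A log-free network remains well defined near $W'\times\X$ for some finite union of closed boxes $W'\supset W$. It is Lipschitz on $W'\times\X$, and real analytic if it is smooth.

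We call functions \emph{independent} on an open set if no nontrivial rational linear combination of them is constant there. A subscript $*$ refers to the true model.

\begin{assumption}\label{ass}
The network is log-free, $\pi_*=\pi_{w_*}$ for some $w_*\in W$, and one of the following holds.
\begin{itemize}
\item[(G1)] The differences $f_*(\cdot,k)-f_*(\cdot,1)$, $k=2,\dots,K$, are independent on every open ball in $\X$.
\item[(G2)] No difference $f_*(\cdot,k)-f_*(\cdot,j)$ with $j\neq k$ is constant on an open ball in $\X$, and the signal \emph{detects matches}: for each $y$ there is a function $\psi_y$ with $\sum_o\psi_y(o)Q(o|y,k)=\mathbf 1[y=k]$.
\end{itemize}
\end{assumption}

Only the true scores have to satisfy (G1) or (G2), and both conditions on them are generic. Let $f_*(x,k)=u_k^\top h(x)+c_k$, where the last hidden layer $h$ is constant on no ball. For each rational ball and rational combination, the violating $(u_1,\dots,u_K)$ lie in a hyperplane, so almost every output layer qualifies. Case (G2) also admits structured scores that are sums over parts, which are not independent. The edit distance to the reference is a signal that detects matches.

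The deployed system is the greedy decoder $\mu_w(x)\in\arg\max_y r_w(x,y)$. Its regret is
\[
\Reg(w)=V_*-\E_x\,r_*(x,\mu_w(x)),\qquad V_*=\E_x\max_y r_*(x,y).
\]
Given a log $\D=\{(x_t,y_t,o_t)\}_{t=1}^N$, the deterministic propensity matching objective of \citet{LSR17} is $\frac1N\sum_t\delta(o_t)\pi_w(y_t|x_t)$. We instead maximize over $W$ the \emph{feedback likelihood}
\begin{equation}\label{eq:fl}
\hat V_{\mathrm{FL}}(\pi_w)=\frac1N\sum_{t=1}^N\log q_w(o_t|x_t,y_t).
\end{equation}
Ties are broken by arbitrary measurable rules throughout. Objective~\eqref{eq:fl} is standard. For example, \citet{Yuan26} uses it for right/wrong feedback under a randomized logger with full support. It is a sum over examples, so it needs no normalization over the log.

\section{Degenerate Behaviour under Deterministic Logging}

Some changes to a model are invisible in the feedback on $y$. For a permutation $\sigma$ of $\Y$ and a distribution $p$ on $\Y$, write $p^\sigma(k)=p(\sigma(k))$. The \emph{symmetry group} of $y$ is
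\[
G_y=\{\sigma:\ Q(\cdot|y,\sigma(k))=Q(\cdot|y,k)\text{ for all }k\}.
\]
For $\sigma\in G_y$, the models $\pi_*$ and $\pi_*^\sigma$ predict the same feedback on $y$. We will show that nothing else is invisible. With $\TV$ the total variation distance, let
\[
a(w,x,y)=\TV\big(q_w(\cdot|x,y),q_*(\cdot|x,y)\big),\qquad
b(w,x,y)=\min_{\sigma\in G_y}\TV\big(\pi_w(\cdot|x),\pi_*^\sigma(\cdot|x)\big).
\]

\begin{thm}\label{thm:ident}
Under Assumption~\ref{ass}, for every $w\in W'$, every $y$, and Lebesgue-almost every $x$,
\[
a(w,x,y)=0\quad\Longrightarrow\quad b(w,x,y)=0 .
\]
If the network is smooth and $a(w,\cdot,y)$ vanishes on a set of positive measure, then $\pi_w=\pi_*^\sigma$ on all of $\X$ for one $\sigma\in G_y$.
\end{thm}

A deep network computes exponentials internally, and might use them to imitate a sum of exponentials. The following lemma excludes this. It rests on Theorem~3 of \citet{Ax71}: if $g_1,\dots,g_m$ are analytic and independent on a connected open set, then the transcendence degree of $\CC(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})$ over $\CC$ is at least $m$ plus the rank of the Jacobian of $(g_1,\dots,g_m)$.

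\begin{lemma}\label{lem:ax}
Let $g_1,\dots,g_r$ be computed on a connected open set $U\subset\R^d$ from the coordinates and constants by $+,\times,\div,\sqrt{\ }$ and $\exp$, with nonzero denominators and positive radicands. If they are independent on $U$, then $e^{g_1},\dots,e^{g_r}$ are algebraically independent over $\CC$.
\end{lemma}

\begin{proof}
List the $g_i$, the coordinates $x_1,\dots,x_d$, and the arguments of all exponentials in the computation. Using members of this list, extend $g_1,\dots,g_r$ to a basis $g_1,\dots,g_m$ of its rational span modulo constants. The Jacobian of the basis has rank $d$, since the coordinates lie in the span. Let $F=\CC(x_1,\dots,x_d,e^{g_1},\dots,e^{g_m})$. Each exponential in the computation has a positive integer power in $F$, and the other operations preserve algebraicity over $F$. Hence all $g_i$ are algebraic over $F$. By Ax's theorem, $F$ has transcendence degree at least $m+d$, so its $m+d$ generators are algebraically independent.
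\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
We start by removing the maxima. Begin with the interior of $\X$, and process the $\max$ operations of $f_w$ and $f_*$ in order. On each current piece, the difference of the two arguments is analytic. Either it vanishes identically, or we remove its zero set, which is null, and pass to connected components. We end with countably many connected open \emph{pieces} that cover almost all of $\X$. On each piece, both networks are computed without $\max$, so the zero set of $a(w,\cdot,y)$ is null or the whole piece. It suffices to find one $\sigma\in G_y$ for a piece $U$ on which $a(w,\cdot,y)\equiv0$. A smooth network has a single piece, so this also proves the second claim.

On $U$, let $A_k=e^{f_*(\cdot,k)-f_*(\cdot,1)}$ and $B_k=e^{f_w(\cdot,k)}$, and set
\[
Z=\sum_kA_k,\quad Z'=\sum_kB_k,\quad N_o=\sum_kQ(o|y,k)A_k,\quad N'_o=\sum_kQ(o|y,k)B_k .
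\]
Equality of the feedback distributions means that
\begin{equation}\label{eq:cross}
N_oZ'=N'_oZ\quad\text{for all }o.
\end{equation}
Among the functions $\log A_k$ and $\log B_k$, choose a basis of their rational span modulo constants. Under (G1), include $\log A_2,\dots,\log A_K$. Divide the basis by a positive integer $m$ such that all $\log A_k$ and $\log B_k$ become integer combinations of it, up to constants. Let $t_2,t_3,\dots$ be the exponentials of the divided basis. By Lemma~\ref{lem:ax} we may treat them as indeterminates, and \eqref{eq:cross} holds in the ring $\mathcal R$ of complex Laurent polynomials in the $t_i$. The $A_k$ and $B_k$ are monomials with positive coefficients, and the $A_k$ have distinct exponent vectors.

We claim that $Z'=MZ$ for a monomial $M$. Given the claim, $Z'$ has $K$ distinct exponent vectors, so $B_k=MA_{\sigma(k)}$ for a permutation $\sigma$. Thus $\pi_w=\pi_*^\sigma$ on $U$. Moreover, \eqref{eq:cross} gives $N_o'=MN_o$, and comparing coefficients gives $Q(o|y,k)=Q(o|y,\sigma(k))$. Hence $\sigma\in G_y$.

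Under (G2), multiply \eqref{eq:cross} by $\psi_y(o)$ and sum over $o$. This gives $A_yZ'=B_yZ$, which is the claim.

Under (G1), we have $Z=1+t_2^m+\dots+t_K^m$. Since $K\ge3$, the polynomial $Z-t_K^m$ is nonconstant. It is squarefree, because a repeated factor would divide its derivative $mt_2^{m-1}$. By Eisenstein's criterion in the variable $t_K$, the polynomial $Z$ is irreducible, and hence prime in $\mathcal R$. Let $\Newt$ denote the convex hull of the exponent vectors. We use Ostrowski's identity $\Newt(FF')=\Newt(F)+\Newt(F')$. Choose $o$ such that $Q(o|y,\cdot)$ is not constant. Since $\Newt(N_o)\subset\Newt(Z)$, a quotient $N_o/Z$ in $\mathcal R$ would be a constant, which this choice excludes. So \eqref{eq:cross} forces $Z'=MZ$ for some $M\in\mathcal R$.

The polytope $\Newt(Z')=\Newt(Z)+\Newt(M)$ has dimension at least $K-1$ and at most $K$ vertices. It is therefore a $(K-1)$-simplex, whose vertices are the exponent vectors of the $B_k$. Each of the $K$ outer facet normals of the simplex $\Newt(Z)$ is also one of the sum, so the two simplices agree up to translation and positive scaling. After multiplying $Z'$ and $M$ by a monomial, we have
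\[
Z'=1+c_2t_2^\ell+\dots+c_Kt_K^\ell
\]
with a positive integer $\ell$ and $c_k\ne0$. Now $M$ is a polynomial, since no variable divides $Z$. Set all variables except $t_2,t_3$ to zero, and substitute $t_3=\zeta(1+t_2^m)^{1/m}$ with $\zeta^m=-1$. This makes $Z$ vanish, so
\[
1+c_2t_2^\ell+c_3\zeta^\ell(1+t_2^m)^{\ell/m}=0
\]
as a power series in $t_2$. The last summand has a nonzero coefficient at $t_2^m$, which can be cancelled only if $\ell=m$. Then $\Newt(M)$ is a point, and the claim follows.
\end{proof}

We now ask whether a suboptimal system can be confirmed by its own log. For a deterministic logger $\mu:\X\to\Y$, let $\err(w,\mu)=\E_x\,a(w,x,\mu(x))$. The first notion below is the analogue of a decoy \citep{Slivkins25}.

\begin{definition}
A parameter $w\in W$ is a \emph{degenerate solution} if $\err(w,\mu_w)=0$ and $\Reg(w)>0$. An output $y$ is \emph{optimal for} a distribution $p$ if it maximizes $\sum_kp(k)\Delta(y,k)$. The feedback is \emph{stable} if, whenever $y$ is optimal for $p$, it is optimal for $p^\sigma$ for all $\sigma\in G_y$.
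\end{definition}

Stability depends on $Q$ and $\delta$ alone. It holds for exact-match reward with any signal, because $G_y$ then fixes $y$, and a mode remains a mode when the other probabilities are permuted. It also holds for \emph{asymmetric} feedback, by which we mean that every $G_y$ is trivial. A single click with probability $\Delta(y,k)$ is asymmetric if each row of $\Delta$ has distinct entries, and hence for almost every $\Delta$.

\begin{thm}\label{thm:stable}
If the feedback is stable, then no model satisfying Assumption~\ref{ass} has a degenerate solution. If it is not stable, then some log-linear model satisfying Assumption~\ref{ass} has one.
\end{thm}

\begin{proof}
Let the feedback be stable, let $y=\mu_w(x)$, and let $\sigma\in G_y$ attain $b(w,x,y)$. Then $y$ is optimal for $\pi_w^{\sigma^{-1}}(\cdot|x)$, which is at distance $b(w,x,y)$ from $\pi_*(\cdot|x)$. Each expected reward differs by at most this amount between the two distributions. Therefore
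\begin{equation}\label{eq:regb}
\Reg(w)\le2\,\E_x\,b(w,x,\mu_w(x)).
\end{equation}
If $\err(w,\mu_w)=0$, the right side is zero by Theorem~\ref{thm:ident}.

Conversely, let $y$ be optimal for $p$ and not for $p^\sigma$, where $\sigma\in G_y$. Mix $p$ with a small point mass at $y$, and then with a much smaller uniform mass. Now $p$ is positive, $y$ is its unique optimum, and $y$ is still not optimal for $p^\sigma$. Let $\pi_w$ have scores $\log p(k)+\theta_kx_1$, with small $\theta_k$ that are linearly independent over the rationals, and let $\pi_*=\pi_w^\sigma$. Then (G1) holds, $\mu_w\equiv y$, both models predict the same feedback on $y$, and $y$ is suboptimal for every input.
\end{proof}

In the last example, with $W=\{w,w_*\}$, the parameter $w$ maximizes \eqref{eq:fl} on every log that it produces, so refitting can retain it forever.

The exclusion of logarithms is also essential. Take right/wrong feedback, and let $\pi_*(\cdot|x)$ be proportional to
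\[
\big(1,\ 1.5\,e^{x_1/10},\ 0.1\,e^{\sqrt2\,x_1/10}\big).
\]
Output $2$ is always best. Replace each of the last two weights by their average, which is below $0.9$. The new model always shows output $1$ and predicts its feedback exactly. Its scores need just one softplus unit, since $\log(e^u+e^v)=v+\log(1+e^{u-v})$. Normalization is essential too. If the reward of each output is predicted by a separate regression, the predictions for unshown outputs can be lowered without changing the fit.

\section{Learning Guarantees}

We consider two protocols. In the first, $\hat w$ maximizes \eqref{eq:fl} on \emph{one log} of $n$ examples from an arbitrary deterministic logger $\mu$. In the second, \emph{redeployment}, an arbitrary deterministic logger $\mu_0$ produces $n\ge1$ examples. Then, for $r=1,\dots,R$, the parameter $w_r$ maximizes \eqref{eq:fl} on all earlier data, and $\mu_r=\mu_{w_r}$ produces $n$ new examples. We write $T=nR$.

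Let $W$ lie in a ball of radius $\rho$, and let $|f_w(x,k)-f_v(x,k)|\le\frac12L(x)\|w-v\|$ with $0<\bar L=\E_xL(x)<\infty$. For abbreviation, we set
\[
\beta_N=2D\log(1+2\rho\bar LN)+3,\qquad
\eta=\frac KR+\sqrt{\frac{K(1+\log R)\,\beta_T}{T}} .
\]

\begin{thm}\label{thm:one}
Under Assumption~\ref{ass}, there is a sequence $\epsilon_n\to0$ such that for one log from any $\mu$:
\begin{itemize}
\item[(a)] for asymmetric feedback, $\E\,\Reg(\hat w)\le\epsilon_n$;
\item[(b)] for exact-match reward, $\E\,\big|\E_x\max_k\pi_{\hat w}(k|x)-V_*\big|\le\epsilon_n$.
\end{itemize}
For a smooth network, $\epsilon_n=O(n^{-\alpha})$ for some $\alpha>0$.
\end{thm}

In case (a), the optimal system is learned even from a logger that ignores its input. In case (b), the log may not tell which output is better, but it tells how much can be gained. Redeployment then realizes this gain.

\begin{thm}\label{thm:many}
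Under Assumption~\ref{ass} and stable feedback, for every $\epsilon>0$ there is a constant $C_\epsilon$ with
\[
\frac1R\sum_{r=1}^R\E\,\Reg(w_r)\le\epsilon+C_\epsilon\,\eta .
\]
For a smooth network, the left side is at most $C\eta$. The constants do not depend on $\mu_0$, $n$ or $R$.
\end{thm}

Thus the average regret tends to zero as $R\to\infty$. For a smooth network and $R\ge\sqrt T$, the cumulative regret over the $T$ inputs is $O(\sqrt T\log T)$.

The proofs need three lemmas. The first combines the usual Hellinger bound for likelihood maximization \citep{Zhang06} with a counting argument in the manner of \citet{Xie23}. It uses only $w_*\in W$ and the Lipschitz condition.

\begin{lemma}\label{lem:fit}
For one log, $\E\,\err(\hat w,\mu)\le\sqrt{\beta_n/n}$. For redeployment, $\frac1R\sum_r\E\,\err(w_r,\mu_r)\le\eta$.
\end{lemma}

\begin{proof}
Consider $N$ examples, where the logger $\nu_t$ of example $t$ may depend on earlier examples, and let $\hat w$ maximize \eqref{eq:fl}. For $v\in W$ put
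\[
h_t(v)=1-\E_x\sum_o\sqrt{q_v(o|x,\nu_t(x))\,q_*(o|x,\nu_t(x))},\qquad
S(v)=\sum_{t}\Big[\tfrac12\log\frac{q_v(o_t|x_t,y_t)}{q_*(o_t|x_t,y_t)}+h_t(v)\Big].
\]
Successive conditioning and $(1-h)e^h\le1$ give $\E\,e^{S(v)}\le1$. Take a $1/(\bar LN)$-net $\mathcal N\subset W$ with at most $(1+2\rho\bar LN)^D$ points. By Jensen's inequality, $\E\max_{v\in\mathcal N}S(v)\le\log|\mathcal N|$. Let $v\in\mathcal N$ be nearest to $\hat w$. Both $|\log q_v-\log q_{\hat w}|$ and $\TV(q_v,q_{\hat w})$ are at most $L(x)/(\bar LN)$. The likelihood of $\hat w$ is at least that of $w_*$, so $\E\sum_th_t(v)\le\log|\mathcal N|+\frac12$. Since $\TV(q,q')^2\le2(1-\sum_o\sqrt{qq'})$, we obtain
\begin{equation}\label{eq:mle}
\E\sum_{t=1}^N\E_x\,a(\hat w,x,\nu_t(x))^2\le2\log|\mathcal N|+1+2\le\beta_N .
\end{equation}
This gives the first claim.

For the second, let $x$ be a fresh input, let $a_r=a(w_r,x,\mu_r(x))$, and let $m_r$ count the $s\in\{0,\dots,r-1\}$ with $\mu_s(x)=\mu_r(x)$. By \eqref{eq:mle}, $\E[m_ra_r^2]\le\beta_T/n$. At most $K$ rounds have $m_r=0$, and the sum of $1/m_r$ over the others is at most $K(1+\log R)$. By Cauchy--Schwarz, $\sum_r\E\,a_r\le K+\sqrt{K(1+\log R)R\beta_T/n}$.
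\end{proof}

\begin{lemma}\label{lem:compact}
Let $a,b:W\times\X\times\Y\to[0,1]$ be continuous. Suppose that for all $w$ and $y$, and $P$-almost all $x$, $a=0$ implies $b=0$. Then for every $\epsilon>0$ there is $C_\epsilon$ such that, for all $w$ and $\mu$,
\[
\E_x\,b(w,x,\mu(x))\le\epsilon+C_\epsilon\,\E_x\,a(w,x,\mu(x)).
\]
\end{lemma}

\begin{proof}
Otherwise there are $w_i\to w$ and $\mu_i$ for which the mean of $a$ tends to zero while the mean of $b$ exceeds $\epsilon$. By uniform continuity, replacing $w_i$ by $w$ changes both means by $o(1)$. For every $\tau>0$,
\[
\E_x\,b(w,x,\mu_i(x))\le\frac1\tau\,\E_x\,a(w,x,\mu_i(x))+\sum_yP\big(0<a(w,x,y)\le\tau\big).
\]
Letting $i\to\infty$ and then $\tau\to0$ gives a contradiction.
\end{proof}

The third lemma is a Remez-type inequality of a known kind \citep[cf.][]{Brudnyi99}, which we prove in the form needed. For the facts on semianalytic and subanalytic sets used below, see \citet{BM88}.

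\begin{lemma}\label{lem:remez}
Let the network be smooth and $c>0$. There is $C$ such that $\max_xa(w,x,y)\le C\,\err(w,\mu)$ whenever $w\in W$ and $P(\mu(x)=y)\ge c$.
\end{lemma}

\begin{proof}
Fix $o$ and $y$, and let $F_w(x)=q_w(o|x,y)-q_*(o|x,y)$. For a small bounded convex neighbourhood $\Omega\subset\CC^d$ of $\X$, this function extends holomorphically to a neighbourhood of $W'\times\bar\Omega$. The integrals $I(w)=\int_\X F_w^2$ and $J(w)=\int_\Omega|F_w|^2$ are real analytic in $w$.

We first show that $J\le C'I$ on $W'$ for some $C'$. If not, the semianalytic set $\{(w,s):w\in W',\,s>0,\,I(w)<sJ(w)\}$ has a limit point with $s=0$. The curve selection lemma gives an analytic arc $(w(\tau),s(\tau))$ that starts at this point and lies in the set for $\tau>0$. On the arc, $F_{w(\tau)}=\tau^jF+O(\tau^{j+1})$ uniformly on $\Omega$, for some $j$ and some holomorphic $F\not\equiv0$. By the identity theorem, $F\not\equiv0$ on $\X$. So $I/J$ has a positive limit along the arc, which contradicts $s(\tau)\to0$.

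By Montel's theorem, the functions $F_w/\sqrt{I(w)}$ with $I(w)>0$ therefore have a compact closure in $C(\X)$, consisting of analytic functions of unit $L^2$ norm. Each of these has a $P$-null zero set. By compactness, they are uniformly bounded, and there is one $\tau>0$ such that each exceeds $\tau$ in absolute value outside a set of probability $c/2$. Hence $\E_x[|F_w|\mathbf 1_A]\ge\frac{c\tau}{2}\sqrt{I(w)}\ge c'\max_\X|F_w|$ whenever $P(A)\ge c$. Take $A=\{\mu=y\}$ and sum over $o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
In case (a), $b(w,x,y)=\TV(\pi_w(\cdot|x),\pi_*(\cdot|x))$. In case (b), the largest probability is invariant under permutations. In both cases, the error at input $x$ is thus at most $2b(\hat w,x,y)$ for every $y$. Taking $y=\mu(x)$, the first claim follows from Theorem~\ref{thm:ident} and Lemmas~\ref{lem:fit} and~\ref{lem:compact}.

For a smooth network, $a_y(w)=\max_xa(w,x,y)$ and $b_y(w)=\max_xb(w,x,y)$ are continuous and subanalytic on the compact set $W'$. By Theorem~\ref{thm:ident}, every zero of $a_y$ is a zero of $b_y$. Under these conditions, the \L{}ojasiewicz inequality states that $b_y\le Ca_y^{\kappa}$ for some $\kappa\in(0,1]$. Some $y$ has $P(\mu(x)=y)\ge1/K$. By Lemmas~\ref{lem:remez} and~\ref{lem:fit} and Jensen's inequality, the expected error is $O((\beta_n/n)^{\kappa/2})$.
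\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Inequality~\eqref{eq:regb}, Theorem~\ref{thm:ident} and Lemma~\ref{lem:compact} give
\begin{equation}\label{eq:soft}
\Reg(w)\le\epsilon+C_\epsilon\,\err(w,\mu_w),
\end{equation}
and the first claim follows from Lemma~\ref{lem:fit}.

For a smooth network, it suffices to show that $\Reg(w)\le C\,\err(w,\mu_w)$. The rows of $\Delta$ are distinct, and the monomials $A_k$ in the proof of Theorem~\ref{thm:ident} are linearly independent. So $r_*(\cdot,y)-r_*(\cdot,y')$ is a nonzero analytic function for $y\ne y'$, and the gap $\Gamma(x)$ between the two largest true rewards is almost surely positive. Let $2c$ be the smallest positive value of $P(\mu_*(x)=y)$. For all $\tau>0$,
\[
P(\mu_w\neq\mu_*)\le P(\Gamma\le\tau)+\Reg(w)/\tau .
\]
By \eqref{eq:soft}, there is thus $\epsilon_0>0$ such that $\err(w,\mu_w)\le\epsilon_0$ implies $P(\mu_w\ne\mu_*)\le c$. In that case, every output that $\mu_*$ shows with positive probability is shown by $\mu_w$ with probability at least $c$. Using $|r_w-r_*|\le a$, the optimality of $\mu_w$ for $r_w$, and Lemma~\ref{lem:remez},
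\[
\Reg(w)\le\err(w,\mu_*)+\err(w,\mu_w)\le(C+1)\,\err(w,\mu_w).
\]
In the other case, $\Reg(w)\le1\le\err(w,\mu_w)/\epsilon_0$.
\end{proof}

Neural translation models are usually normalized word by word, so their sentence scores contain logarithms. We next show that sentence-level feedback still determines the competing word scores along the displayed sentence. Let $\Y=\V^H$ for a finite vocabulary $\V$, and let
\[
\pi_w(y|x)=\prod_{i=1}^H\frac{e^{f_w(x,y_{\le i})}}{\sum_{v\in\V}e^{f_w(x,y_{<i}v)}}
\]
with log-free prefix scores. The \emph{margins} of $y$ are the $H(|\V|-1)$ functions $f_w(\cdot,y_{<i}v)-f_w(\cdot,y_{\le i})$ with $v\ne y_i$. In the next theorem only, $\mu_w$ is the decoder that picks the best word at each step, and $L$ refers to the sentence scores $\log\pi_w(y|x)$.

\begin{thm}\label{thm:auto}
Let $w_*\in W$, let the signal detect matches, and let the true margins of each $y$ be independent on every open ball in $\X$. Then, for every $\epsilon>0$, redeployment satisfies
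\[
\frac1R\sum_{r=1}^R\E\,P(\mu_{w_r}\ne\mu_*)\le\epsilon+C_\epsilon\,\eta .
\]
\end{thm}

\begin{proof}
Fix $w$ and $y$, and a piece on which $a(w,\cdot,y)\equiv0$. Let $A_{iv}$ and $B_{iv}$ be the exponentials of the true and the model margins. Detection of matches gives $1/\pi_*(y|\cdot)=1/\pi_w(y|\cdot)$, that is,
\[
\prod_{i}\Big(1+\sum_{v\ne y_i}A_{iv}\Big)=\prod_{i}\Big(1+\sum_{v\ne y_i}B_{iv}\Big).
\]
As in Theorem~\ref{thm:ident}, this is an identity of Laurent polynomials, in which the $A_{iv}$ are $m$th powers of distinct variables and the $B_{iv}$ are monomials. Both sides expand into $|\V|^H$ monomials, and those on the left are distinct. So the two expansions agree term by term. Hence every $B_{iv}$ is a nonempty product of $A$'s, and every $A_{iv}$ is a product of $B$'s. By degree, the latter product has one factor. Thus every true margin equals some model margin.

Let $b'(w,x,y)$ be the largest distance at $x$ from a true margin of $y$ to the nearest model margin of $y$, truncated at $1$. We have shown that Lemma~\ref{lem:compact} applies to $a$ and $b'$. Let $\Gamma(x)$ be the smallest absolute value of any true margin, which is almost surely positive. For $y=\mu_w(x)$, all model margins are at most $0$. If $y\ne\mu_*(x)$, then some true margin at the first differing position is at least $\Gamma(x)$. So for $\tau\in(0,1)$,
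\[
P(\mu_w\ne\mu_*)\le P(\Gamma\le\tau)+\E_x\,b'(w,x,\mu_w(x))/\tau .
\]
Choose $\tau$ small, and apply Lemmas~\ref{lem:compact} and~\ref{lem:fit}.
\end{proof}

We return to the models of Section~\ref{sec:setup}. A density of inputs is not essential: finitely many inputs in general position suffice if they outnumber the parameters by a factor of $K$. The dimension count follows \citet{Sontag02}.

\begin{thm}\label{thm:finite}
Let the network be smooth, let Assumption~\ref{ass} hold, let the feedback be stable, and let $S>KD$. For Lebesgue-almost every $(x^1,\dots,x^S)\in\X^S$, and every $P$ whose support is this set of points, the bound $C\eta$ of Theorem~\ref{thm:many} holds.
\end{thm}

\begin{proof}
For each $y$, consider the tuples $(w,z^1,\dots,z^{D+1})\in W'\times\X^{D+1}$ for which $a(w,\cdot,y)$ vanishes at all $z^i$ but not identically. This set is subanalytic, and its fibres over $w$ have dimension at most $(D+1)(d-1)$. Its dimension is thus below $(D+1)d$, and its projection to $\X^{D+1}$ is null. Exclude the configurations in which some $D+1$ points form a tuple in such a projection. Also exclude those containing a point at which one of the finitely many analytic functions $\sum_k(\pi_*^\sigma-\pi_*)(k|\cdot)\,Q(o|y,k)$, for arbitrary $\sigma,o,y$, vanishes without vanishing identically.

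Suppose that $\mu$ maximizes $r_w$ at each of the $S$ points and that $\err(w,\mu)=0$. Some output is shown at $D+1$ points. By the first exclusion and Theorem~\ref{thm:ident}, $\pi_w=\pi_*^\sigma$ for some $\sigma$. By the second exclusion, $a(w,\cdot,y)\equiv0$ for every shown $y$, and hence $b(w,\cdot,y)\equiv0$. By \eqref{eq:regb}, $\mu$ is optimal. So for each of the finitely many suboptimal $\mu$, the continuous function $\err(\cdot,\mu)$ is positive on the compact set of $w\in W$ for which $\mu$ maximizes $r_w$. This gives $\Reg(w)\le C\,\err(w,\mu_w)$, and Lemma~\ref{lem:fit} applies.
\end{proof}

The constants so far come from compactness, and one might suspect that reading $K$ terms off a partition function always needs exponentially many examples. Our last theorem shows that it does not. Let $x\sim N(0,I_d)$ on $\R^d$, let $f_w(x,k)=u_k^\top x+c_k$ with $\|u_k\|,|c_k|\le B$, and let the feedback be right/wrong. Suppose that the truth is such a model, and that each true vector $u_k^*$ has distance at least $\gamma\in(0,1]$ from the affine hull of the others.

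\begin{thm}\label{thm:poly}
There is $\Lambda=C_B(Kd/\gamma)^{C}$, with $C$ absolute and $C_B$ depending only on $B$, such that for all $w$ and $\mu$,
\begin{equation}\label{eq:poly}
\min_\sigma\E_x\,\TV\big(\pi_w(\cdot|x),\pi_*^\sigma(\cdot|x)\big)\le\Lambda\,\err(w,\mu)^{1/10}.
\end{equation}
Consequently, the error in Theorem~\ref{thm:one}(b) is at most $\Lambda(\beta_n/n)^{1/20}$, and the expected average regret of redeployment is at most $\eta+\Lambda\eta^{1/10}$. For fixed $B$, accuracy $\epsilon$ thus needs only $\mathrm{poly}(K,d,1/\gamma,1/\epsilon)$ examples.
\end{thm}

The proof extracts derivatives from the unknown region where an output is shown, as in work on truncated densities \citep{DKTZ21}. It then locates atoms with a nonnegative polynomial, as in the method of moments \citep{Lindsay89}.

\begin{proof}
We write $\lesssim$ for inequalities up to a factor of the form $C_B(Kd/\gamma)^C$. Take any $s\in(0,1]$ with $\err(w,\mu)\le s^5$. We show that the left side of \eqref{eq:poly} is $\lesssim\sqrt s$. We may assume that $s$ is smaller than the inverse of a suitable factor of this form, since otherwise the claim is trivial.

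Let $\tau^2=2\log(64K^2)$. Let $\Omega$ be the set of $x$ with $\|x\|^2\le16Kd$ and $|u^\top x|\le B\tau$ for all $2K$ weight vectors $u$ of the two models. It is convex, contains $0$, and has $P(\Omega^c)\le1/(8K)$. On $\Omega$, all probabilities of both models are at least $p_0=e^{-2B(\tau+1)}/K$. Since $2B\tau\le2B^2+\tau^2/2$, we have $1/p_0\lesssim1$.

Choose $y$ with $P(\mu(x)=y)\ge1/K$, and let $g=\log\pi_w(y|\cdot)-\log\pi_*(y|\cdot)$. By Markov's inequality and the bound on $P(\Omega^c)$, the set $A=\{|g|\le8Ks^5/p_0\}$ has probability at least $3/(4K)$. Write $x=\sqrt{1-s^2}\,z+s\xi$ with independent standard Gaussians $z,\xi$. The event $\{x\in A,\ z\in\Omega,\ \xi\in\Omega\}$ has probability at least $1/(2K)$. Fixing a suitable $z$ gives a point $x_0\in\Omega$ with
\[
\Pr_\xi(x_0+s\xi\in A,\ \xi\in\Omega)\ge1/(2K).
\]

For $j\ge2$, the $j$th derivative of $-\log\pi_w(y|\cdot)$ at $x$ is the $j$th cumulant tensor of $u_k$ under $k\sim\pi_w(\cdot|x)$. So the fifth derivatives of $g$ in unit directions are $O(B^5)$. Let $\Phi(\xi)$ be the Taylor polynomial of degree $4$ of $g(x_0+s\xi)$. Then $|\Phi(\xi)|\lesssim s^5$ with probability at least $1/(2K)$. The inequality of \citet{CW01} states that $\Pr(|\Phi|\le\theta\,(\E\,\Phi^2)^{1/2})\le C\theta^{1/4}$ for every nonzero polynomial of degree at most $4$ in a Gaussian vector. Hence $(\E\,\Phi^2)^{1/2}\lesssim s^5$. Expanding in the at most $(d+1)^4$ orthonormal Hermite polynomials of degree at most $4$ shows that each coefficient of $\Phi$ is $\lesssim s^5$. So all partial derivatives of $g$ at $x_0$ of order at most $4$ are $\lesssim s$ in absolute value.

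Let $p_k=\pi_w(k|x_0)$ and $v_k=u_k-\sum_jp_ju_j$, and define $p_k^*,v_k^*$ likewise. These are two centred distributions on $\R^d$ whose cumulants of orders $2$ to $4$ differ entrywise by $\lesssim s$. The same therefore holds for their moments up to order $4$. Let $E$ be the affine hull of the $v_k^*$, and let $\lambda_k(v)$ be the barycentric coordinates of the orthogonal projection of $v$ to $E$. They are affine, with $\|\nabla\lambda_k\|\le1/\gamma$ and $\lambda_k(0)=p_k^*$. The nonnegative quartic
\[
\Psi(v)=\mathrm{dist}(v,E)^2+\sum_k\lambda_k(v)^2\big(1-\lambda_k(v)\big)^2
\]
has coefficients $\lesssim1$ and vanishes at every $v_k^*$. Therefore $\sum_jp_j\Psi(v_j)\lesssim s$, and $p_j\ge p_0$ gives $\Psi(v_j)\lesssim s$ for all $j$.

Thus each $\lambda_k(v_j)$ is within $\lesssim\sqrt s$ of $0$ or $1$. The coordinates sum to one, so exactly one of them, with index $k=\sigma(j)$, is near $1$. It follows that $\|v_j-v^*_{\sigma(j)}\|\lesssim\sqrt s$. From $\sum_jp_j\lambda_k(v_j)=\lambda_k(0)=p_k^*$ we get
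\[
\Big|p_k^*-\sum_{j:\,\sigma(j)=k}p_j\Big|\lesssim\sqrt s .
\]
Since $p^*_k\ge p_0$, the map $\sigma$ is onto, hence a permutation, and $|\log p_j-\log p^*_{\sigma(j)}|\lesssim\sqrt s$. Finally, $\pi_w(j|x)\propto p_je^{v_j^\top(x-x_0)}$, and likewise for the truth. So $\TV(\pi_w(\cdot|x),\pi_*^\sigma(\cdot|x))\lesssim\sqrt s\,(1+\|x-x_0\|)$, and taking expectations proves \eqref{eq:poly}.

The left side of \eqref{eq:poly} bounds $|V_*-\E_x\max_k\pi_w(k|x)|$, and $\Reg(w)$ exceeds this difference by at most $\err(w,\mu_w)$. The remaining claims follow from Jensen's inequality and Lemma~\ref{lem:fit}, with $D=K(d+1)$, $\rho=B\sqrt{2K}$ and $L(x)=2\sqrt{1+\|x\|^2}$.
\end{proof}

\section{Discussion}

We showed that random inputs and normalization together can take the place of exploration. For log-free networks, a deterministic log fixes the probabilities of unshown outputs up to the symmetries of the feedback. Stability is the exact condition on the feedback under which these symmetries never create degenerate solutions. For feedback generated from hidden references, this answers both questions left open by \citet{LGR17}, with an objective that decomposes over examples.

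The results assume a known feedback distribution, global maximization of the likelihood, and a correctly specified model. The last assumption can be weakened. If the actual signal probabilities are at most $e^{\xi}q_*$ for some $\xi\ge0$, then $\E\,e^{S(v)}\le e^{\xi N}$ in Lemma~\ref{lem:fit}, and that lemma holds with $\beta_N+2\xi N$ in place of $\beta_N$. Sentence-level BLEU has many ties, and we do not claim that it is stable, so our theorems do not directly explain the experiments of \citet{LSR17}.

An open question is the size of the constants outside Theorem~\ref{thm:poly}. They depend on the network, the true model and the input distribution, and they must be large for networks that closely approximate the softplus example. For translation, the main question is whether graded feedback allows a sample complexity that is polynomial in the sentence length.

\end{document}
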